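# Extreme Values of the Characteristic Polynomial of Randomly Shuffled Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $H$ be an $n\times n$ orthogonal or unitary matrix with $\sum_{a,b}|H_{ab}|^4\le(1-\delta)n$, for a fixed $\delta>0$. Permute its columns uniformly at random and give them independent random signs. This paper proves that the maximum log-modulus of the characteristic polynomial on the unit circle is $\log n-\frac34\log\log n$, up to an error which is tight, uniformly in $H$. This is the Fyodorov–Hiary–Keating law at the level of tightness. The discrepancy of the eigenvalues is determined to the same precision. The result covers randomized Hadamard transforms, signed random regular quantum graphs of fixed degree, and a single sweep of the Jones–Osipov–Rokhlin sampler.

## 1. Introduction

Suppose that a random rotation of $\mathbb R^n$ is needed and $n$ is large. The subgroup algorithm of Diaconis and Shahshahani (1987) gives an exact sample from Haar measure, but the sample is a dense matrix. A common shortcut is to fix a matrix $H$ which is cheap to apply and to use
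$$X=H\Sigma,$$
where $\Sigma$ is a uniform signed permutation matrix. For instance, $H$ may be a normalized Hadamard matrix. It may also be a direct sum of planar rotations through $\pi/4$, in which case $X$ has two nonzero entries in each row. How much of the eigenvalue behavior of Haar measure does such a matrix retain?

Coram and Diaconis (2003) built a test for the Haar eigenvalue distribution on the Cauchy identity
$$\sum_\lambda z^{|\lambda|}\chi_\lambda(g)\chi_\lambda(h)=\prod_j\det(1-z\beta_jg)^{-1},\qquad 0<z<1,$$
where the $\beta_j$ are the eigenvalues of $h$. Sepehri (2016) found the corresponding identities for the orthogonal and symplectic groups and examined their limit as $z\to1$. Sepehri (2019) applied the resulting test to the fast sampler of Jones, Osipov and Rokhlin (2011). It detected no departure from Haar measure, even after one sweep.

For fixed $z$, the identity above probes the characteristic polynomial well inside the unit disc. There its law is not universal: in the sparse example, $\operatorname{Tr}X$ always lies in $2^{-1/2}\mathbb Z$. This paper concerns the behavior up to the boundary, where all scales of the spectrum contribute.

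For a Haar unitary matrix $U$, Fyodorov, Hiary and Keating (2012) conjectured that
$$\max_{|z|=1}\log|\det(1-zU)|-\ell_n,\qquad \ell_n=\log n-\tfrac34\log\log n,\tag{1}$$
converges in law. The first term of $\ell_n$ was established by Arguin, Belius and Bourgade (2017), and the second by Paquette and Zeitouni (2018). Chhaibi, Madaule and Najnudel (2018) proved tightness, and Paquette and Zeitouni (2025) proved convergence. The last two works treat all circular $\beta$ ensembles through their independent Verblunsky coefficients. Arguin, Bourgade and Radziwiłł (2020, 2023) proved the analogous tightness for the Riemann zeta function.

Less is known for matrices without such exact structure. For Wigner matrices, Bourgade, Lopatto and Zeitouni (2025) obtained the leading term. For permutation matrices, Cook and Zeitouni (2020) found a different leading term, approximately $0.652\log n$. Bulk universality has recently been proved for regular graphs of fixed degree (OpenAI, 2026; see also He, Huang and Wang, 2026), but it describes a bounded number of neighboring eigenvalues and does not control (1). We know of no earlier proof of even the leading term $\log n$ for a model with a bounded number of nonzero entries per row and discrete randomness.

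The main contribution of this paper is that (1) is tight for $X=H\Sigma$ whenever
$$\frac1n\sum_{a,b}|H_{ab}|^4\le1-\delta\tag{2}$$
for a fixed $\delta>0$. The same holds for the argument of the characteristic polynomial, and so for the discrepancy of the eigenvalues. Condition (2) holds, for example, if all entries have modulus at most $1-\delta$. The limiting law is not identified.

The proof writes the determinant as a product of pivots, as the subgroup algorithm does for Haar measure (Neretin, 2002; Bourgade, Hughes, Nikeghbali and Yor, 2008). Here the pivots are dependent and their laws are unknown. The new ingredient is that their covariances and fourth moments all follow one logistic flow, with errors small enough to track it until the matrix has bounded size. The final step follows the barrier method of Bramson (1978), in the form used by Chhaibi, Madaule and Najnudel.

## 2. Background

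### 2.1. Elimination with random pivots

Let $A$ be an $m\times m$ contraction and $\Sigma$ a uniform signed permutation matrix. Choose an index $i$ uniformly and reveal $\Sigma e_i=\sigma e_j$. Then $i$, $j$ and the sign $\sigma$ are independent and uniform. Put
$$\xi=\sigma A_{ij},\qquad A'_{ab}=A_{ab}+\frac{\sigma A_{aj}A_{ib}}{1-\xi}\quad(a\ne i,\ b\ne j).$$
If $\xi\neq1$, the Schur complement formula gives
$$\det(1-A\Sigma)=(1-\xi)\det(1-A'\Sigma'),$$
where the remaining part $\Sigma'$ of $\Sigma$ is again uniform.

Extend a vector $v$, indexed by $b\ne j$, by setting $v_j=\sigma(1-\xi)^{-1}\sum_{b\ne j}A_{ib}v_b$. Then $A$ maps the extended vector to $A'v$ with one extra coordinate $\sigma v_j$. Hence $\|A'\|\le\|A\|$, and $A'$ is unitary if $A$ is.

Start from $A_n(z)=zH$ and use the same random choices for every $z$. *Step $m$*, for $m=n,\dots,1$, produces a pivot $\xi_m(z)$ and a matrix $A_{m-1}(z)$. The pivots are rational functions with $|\xi_m(z)|\le|z|$ in the disc, and
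$$\log\det(1-zX)=\sum_{m=1}^n\log(1-\xi_m(z)).\tag{3}$$
All logarithms vanish at $z=0$. Formula (3) extends to the circle outside a finite deterministic set, whose points are never used below.

Write $\mathbb E_m$ for expectation given the past before step $m$, and define
$$q_m(z)=\frac1m\sum_{a,b}|A_m(z)_{ab}|^4,\qquad \rho_m(z,w)=\frac1m\operatorname{Tr}A_m(z)A_m(w)^*,\qquad \tilde\rho_m(z,w)=\frac1m\operatorname{Tr}A_m(z)A_m(w)^T.$$
These are $m$ times the conditional means of $|\xi_m(z)|^4$, $\xi_m(z)\overline{\xi_m(w)}$ and $\xi_m(z)\xi_m(w)$. In particular,
$$\mathbb E_m|\xi_m|^2\le1/m,\qquad \mathbb E_m|\xi_m|^3\le q_m^{1/2}/m.$$

### 2.2. Ballot estimates

Let $S$ be a random walk with $\mathcal N(0,1/2)$ steps. The following bounds are classical; see Pemantle and Peres (1995) and Mallein (2015). For $x\ge1$,
$$\mathbb P(S_j\le x+2j^{1/10},\ j\le N)\le \frac{Cx}{\sqrt N},\qquad \mathbb P(S_j\le-j^{1/10},\ j\le N)\ge \frac c{\sqrt N}.$$
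Put $\varphi_N(j)=\min(j,N-j)^{1/10}$ and $\bar S_j=S_j-yj/N$, where $y\in\mathbb R$. We use the two-sided versions
$$\mathbb P\big(\bar S_j\le x+2\varphi_N(j)\text{ for }j\le N,\ \bar S_N\ge-x\big)\le Cx^3N^{-3/2},\tag{4}$$
$$\mathbb P\big(\bar S_j\le1-\varphi_N(j)\text{ for }j\le N,\ \bar S_N\ge0\big)\ge cN^{-3/2}\qquad(|y|\le\sqrt N).\tag{5}$$

To obtain them, split the walk into its endpoint and an independent bridge. The endpoint contributes at most $Cx/\sqrt N$ in (4), and at least $c/\sqrt N$ in (5). The first and last thirds of the bridge have bounded density with respect to two independent walks, which gives (4).

For (5), the events for the two halves of the bridge are positively correlated (Pitt, 1982). Each half has density at least $c_R$ with respect to a walk, on paths ending in $[-R\sqrt N,0]$. By optional stopping, a walk stays negative and ends below $-R\sqrt N$ with probability at most $C/(R\sqrt N)$. Taking $R$ large gives (5).

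## 3. Extreme Values of the Characteristic Polynomial

For $\omega\in\{1,\mathrm i,-\mathrm i\}$, set
$$L(z)=\operatorname{Re}\big(\omega\log\det(1-zX)\big),\qquad L^*_\omega=\sup_{|z|<1}L(z).$$
Thus $L_1^*$ is the maximum of $\log|\det(1-zX)|$ on the unit circle.

**Theorem 3.1** (Fyodorov–Hiary–Keating law for shuffled matrices). *Fix $\delta>0$. Let $n\ge3$, let $H\in U(n)$ satisfy (2), and let $X=H\Sigma$ with $\Sigma$ a uniform signed permutation matrix. Then the random variables $L^*_\omega-\ell_n$, for all such $n,H$ and $\omega\in\{1,\mathrm i,-\mathrm i\}$, form a tight family. Moreover, for a constant $C=C(\delta)$,*
$$\mathbb P(L^*_\omega>\ell_n+x)\le Cx^Ce^{-2x}\qquad(x\ge1).\tag{6}$$

*Remark.* Some condition like (2) is necessary. If $H=I$, then $L_1^*$ is at most $\log2$ times the number of cycles of $\Sigma$, which is $(\log2+o(1))\log n$ in probability.

Theorem 3.1 applies when $H$ is a direct sum of copies of a fixed $d\times d$ unitary matrix which is not monomial. Then $X$ is the scattering matrix of a quantum graph (Kottos and Smilansky, 1999) on a random $d$-regular directed multigraph with random signs. The theorem also determines Kuiper's goodness-of-fit statistic for the eigenvalues.

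**Corollary 3.2** (Discrepancy). *Under the assumptions of Theorem 3.1, let $\mathcal N(I)$ be the number of eigenvalues of $X$ in an arc $I$. Then*
$$\sup_I\Big|\mathcal N(I)-\frac{n|I|}{2\pi}\Big|-\frac2\pi\,\ell_n$$
*is tight, uniformly in $n$ and $H$.*

*Proof.* The function $\theta\mapsto\operatorname{Im}\log\det(1-e^{\mathrm i\theta}X)$ has slope $n/2$ and jumps by $-\pi$ whenever $e^{-\mathrm i\theta}$ passes an eigenvalue. So the supremum equals $(L^*_{\mathrm i}+L^*_{-\mathrm i})/\pi$. ∎

A sweep of the Jones–Osipov–Rokhlin sampler is a matrix $QP$. Here $P$ is a uniform permutation matrix and $Q=R_{n-1}\cdots R_1$, where $R_k$ rotates coordinates $k,k+1$ through an independent uniform angle. The sampler multiplies independent sweeps and one Fourier-type matrix.

**Corollary 3.3** (Random rotation samplers). *The tightness assertions of Theorem 3.1 and Corollary 3.2 hold for Haar measure on $U(n)$, $O(n)$ and $SO(n)$. They also hold for the Jones–Osipov–Rokhlin sampler with any number $M_n\ge1$ of sweeps.*

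*Proof.* A Haar matrix $H$ in $U(n)$ or $O(n)$ has the law of $H\Sigma$, and the left side of (2) has mean $O(1/n)$. For $SO(n)$, condition on an event of probability $1/2$.

The output of the sampler is conjugate to $VQP$, with $V$ orthogonal and independent of $(Q,P)$. Flipping the signs of columns $k,k+1$ of $Q$ adds $\pi$ to the angle of $R_k$ and negates the angle of $R_{k-1}$. So $VQP$ has the law of $VQ\Sigma$, conditioned on $\Sigma$ having an even number of minus signs.

Expose the angles in the order $n-1,\dots,1$. Column $k+1$ of $VQ$ is $v\cos\theta_k+v'\sin\theta_k$, with $v,v'$ orthonormal and already determined. The conditional mean of its sum of fourth powers is $\frac38\sum_a(v_a^2+v_a'^2)^2\le\frac34$. By Azuma's inequality, $VQ$ satisfies (2) with $\delta=1/5$, with probability tending to one. ∎

The rest of this section proves Theorem 3.1. We may take $n$ large. After multiplying $H$ by a unit scalar, assume that $\eta=n^{-1}\sum H_{ab}^2$ lies in $[0,1]$. Then
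$$q_n(z)\le1-\delta,\qquad \rho_n(z,w)=z\bar w,\qquad \tilde\rho_n(z,w)=\eta zw.$$
Constants $c,C$ depend only on $\delta$.

### 3.1. Tilted laws and error terms

Let $T=\lfloor\log n\rfloor$ and $m_t=\lceil ne^{-t}\rceil$. *Block $t$*, for $1\le t\le T$, consists of the steps $m_t<m\le m_{t-1}$. Write
$$\hat t=\min(t,T+1-t),\qquad \varepsilon_t=\exp(-\hat t^{\,1/20}).$$
Fix $\omega$, and choose $C_0$ so large that on the unit disc
$$f(\xi):=-\operatorname{Re}\big(\omega(\xi+\xi^2/2)\big)+C_0|\xi|^3\ \ge\ \operatorname{Re}\big(\omega\log(1-\xi)\big).$$
The function $f$ is Lipschitz. Put $Y_t(z)=\sum_{m>m_t}f(\xi_m(z))$.

A *tilted law* $\tilde{\mathbb P}$ is specified by at most two points, each declared *active* in a deterministic set of blocks. Under it, step $m$ has conditional density
$$\Lambda_m^{-1}\exp\Big(2\sum_{z\text{ active}}f(\xi_m(z))\Big),$$
where $\Lambda_m$ is the normalizing constant. This density is bounded, and is within $Cm^{-1/2}$ of $1$ in $L^2$. So for any function $D$ of the step,
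$$|\tilde{\mathbb E}_mD-\mathbb E_mD|\le Cm^{-1/2}(\mathbb E_m|D|^2)^{1/2},\qquad \tilde{\mathbb E}_m|D|^2\le C\,\mathbb E_m|D|^2.\tag{7}$$

Errors must be controlled on ballot events, whose probability is of order $T^{-3/2}$. The next definition serves this purpose. Let $\mathcal F_t$ be generated by the first $t$ blocks and by any auxiliary randomization used for them.

**Definition.** A nonnegative adapted sequence $(b_t)$ is *admissible* if
$$\tilde{\mathbb P}(b_t>x\mid\mathcal F_{t-1})\le C_a(x\hat t)^{-a}\qquad\text{for all }a,x\ge1.$$
Given a deterministic $\kappa\ge1$, put $\mathcal E=\max(\kappa,b_1,\dots,b_T)$. Write $U\prec V$ if $|U|\le C\mathcal E^CV$ for some admissible sequence. If $U$ and $V$ are indexed by steps or blocks, one sequence must serve for all indices.

Constants never depend on $\kappa$, on the points, or on the tilt. A maximum of boundedly many admissible sequences is admissible. If $b^{(1)},\dots,b^{(T)}$ are admissible with common constants, then a union bound shows that
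$$\max_r\hat r^{-\epsilon}\,b^{(r)}_t\ \text{ is admissible for each fixed }\epsilon>0.\tag{8}$$

**Lemma 3.4.** *Consider martingale differences bounded by $C$. Let $M_t^*$ be the largest modulus of their partial sums within block $t$, and $V_t$ the sum of their conditional variances there. Then*
$$M_t^*\prec\varepsilon_t^{-1}V_t^{2/3}+\hat t^{-2}.$$
*Consequently, suppose that adapted increments satisfy $|d_m|\le C$ and, in block $t$,*
$$m\big(|\tilde{\mathbb E}_md_m|+\tilde{\mathbb E}_m|d_m|^2\big)\prec\exp(-c\hat t^{\,1/10}).$$
*Then their sum over block $t$ is $\prec\hat t^{-2}$.*

*Proof.* Let $b_t$ be the ratio of the two sides in the first assertion. By the inequalities of Doob and of Freedman (1975),
$$\tilde{\mathbb P}(M_t^*>h,\ V_t\le v\mid\mathcal F_{t-1})\le\min\big\{v/h^2,\ 4e^{-c\min(h^2/v,\,h)}\big\}.$$
Let $k\ge0$ be least with $V_t\le v:=8^k\varepsilon_t^3$. Then $b_t>x$ implies $M_t^*>h:=cx(4^k\varepsilon_t+\hat t^{-2})$.

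Sum over $k$. The first bound gives $C\varepsilon_t$, and the second gives $C\hat t\exp(-cx/\hat t^2)$. Using the first for $x\le\hat t^4$ and the second for $x>\hat t^4$ shows that $(b_t)$ is admissible. The last assertion follows by centering $d_m$. ∎

### 3.2. The flow of the covariances

**Lemma 3.5.** *Let $z,w$ lie in the closed disc. Let $\rho_m$ denote either $\rho_m(z,w)$ or $\tilde\rho_m(z,w)$, and put $\mu=n|1-\rho_n|$. Under any tilted law, for $m_T\le m\le n$,*
$$q_m(z)\prec m^{-1/4}+\frac mn,\qquad 1-\rho_m\prec\frac{1+\mu}m,\qquad \rho_m\prec m^{-1/4}+\frac m\mu.\tag{9}$$
*Moreover,*
$$\sum_{m\text{ in block }t}|\xi_m(z)|^3\prec\hat t^{-2}.\tag{10}$$

Thus the pivots at $z$ and $w$ nearly coincide until the matrix has size about $n|1-z\bar w|$, and are nearly uncorrelated afterwards.

*Proof.* **One step for $\rho$.** Put $u_m=m(1-\rho_m)=\operatorname{Tr}(1-AB)$, where $A=A_m(z)$ and $B$ is $A_m(w)^*$ or $A_m(w)^T$. Define
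$$\xi=\sigma A_{ij},\quad \xi'=\sigma B_{ji},\quad \alpha=(1-BA)_{jj},\quad \beta=(1-AB)_{ii},$$
$$\nu=\sigma(A-ABA)_{ij},\qquad \nu'=\sigma(B-BAB)_{ji}.$$
We claim the exact identity
$$u_{m-1}=u_m-\frac{\alpha\beta}{(1-\xi)(1-\xi')}+\frac\nu{1-\xi}+\frac{\nu'}{1-\xi'}.\tag{11}$$
Permuting indices and changing a sign reduces it to the case $i=j=1$, $\sigma=1$. Then
$$A^+:=A+\frac{(1-A)e_1e_1^T(1-A)}{1-\xi}=1\oplus A',$$
and likewise for $B$, so $u_{m-1}=\operatorname{Tr}(1-A^+B^+)$. With $s=2-\xi-\xi'$, expansion gives
$$\operatorname{Tr}(A^+B^+-AB)=\frac{\alpha+\beta-s-\nu}{1-\xi}+\frac{\alpha+\beta-s-\nu'}{1-\xi'}+\frac{(s-\alpha)(s-\beta)}{(1-\xi)(1-\xi')}.$$
This simplifies to (11). Since $A^+B^+-AB$ has rank and norm at most $2$, we also have $|u_{m-1}-u_m|\le4$.

The squared Hilbert–Schmidt norms of $1-AB$ and $1-BA$ are at most $2\operatorname{Re}u_m$. As $i$ and $j$ are independent,
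$$\mathbb E_m\alpha\beta=\frac{u_m^2}{m^2},\qquad \mathbb E_m\big(|\alpha\beta|^2+|\nu|^2+|\nu'|^2\big)\le\frac{C(1+|u_m|)^2}{m^2}.$$
Let $J_m$ be the indicator of $\max(|\xi|,|\xi'|)>1/2$. Put $D_m=u_{m-1}-u_m$ if $J_m=0$, and $D_m=-\alpha\beta$ otherwise. By (11),
$$D_m=-\alpha\beta+(1-J_m)(\nu+\nu')+O\big((|\xi|+|\xi'|)(|\alpha\beta|+|\nu|+|\nu'|)\big).$$
The middle term is odd in $\sigma$. The Cauchy–Schwarz inequality and (7) now give
$$\begin{gathered}u_{m-1}=u_m+D_m+O(J_m),\qquad |D_m|\le C,\\ \tilde{\mathbb E}_mD_m=-\frac{u_m^2}{m^2}+O\Big(\frac{1+|u_m|}{m^{3/2}}\Big),\qquad \tilde{\mathbb E}_m|D_m|^2\le\frac{C(1+|u_m|)^2}{m^2}.\end{gathered}\tag{12}$$

**One step for $q$.** Let $F(A)=\sum|A_{ab}|^4$. On matrices of bounded operator norm, $F$ is Lipschitz in rank one directions. This follows from the Schur test, because the array $|A_{ab}|^3$ has bounded row and column sums. Hence $|F(A')-F(A)|\le C$, and omitting the factor $(1-\xi)^{-1}$ from $A'$ changes $F(A')$ by $O(|\xi|)$.

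Write $r_i=\sum_b|A_{ib}|^4$ and $s_j=\sum_a|A_{aj}|^4$. The average of $F(A')$ over $\sigma$ is then
$$F(A)-r_i-s_j+r_is_j+O\Big(|\xi|+\sum_{a,b}|A_{ab}A_{aj}A_{ib}|^2\Big).$$
Averaging over $i,j$ gives $F(A)-2q_m+q_m^2+O(m^{-1/2})$. By (7), the process $u_m=m(1-q_m)$ therefore also satisfies (12), with $J_m=0$, whenever $u_m\ge cm$.

**Decay.** Consider either process $u_m$. Put $\mu=|u_n|$, assume $\mu>0$, and suppose that $\sum J_m\prec1$. Set
$$\mu_m=\min(m,\mu),\qquad v_m=\frac1{u_n}+\frac1m-\frac1n.$$
Since $|1-u_n/n|\le1$, we have $\operatorname{Re}(1/u_n)\ge1/(2n)$. It follows that $|v_m|\asymp1/\mu_m$.

Call step $m$ *regular* if $\mu_m$ exceeds a large constant and $|1/u_l-v_l|\le|v_l|/2$ for all $l\ge m$. At such a step $|u_m|\asymp\mu_m$. For the process built from $q$ we have $\mu\ge\delta n$, so (12) applies in both cases. At a regular step,
$$\frac1{u_{m-1}}-\frac1{u_m}=g_m+O\Big(\frac{J_m}{\mu_m^2}\Big),\qquad g_m=\frac1{u_m+D_m}-\frac1{u_m},$$
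where
$$|g_m|\le C|D_m|\mu_m^{-2},\qquad \tilde{\mathbb E}_mg_m=v_{m-1}-v_m+O(\mu_m^{-1}m^{-3/2}).$$

In block $t$, apply Lemma 3.4 to the centered variables $\mu_{m_t}^2g_m$ at regular steps. Here $V_t\le C\mu_{m_t}^2/m_t$ and $\varepsilon_t^{-1}\le Cm_t^{1/12}$. Hence $M_t^*\prec\mu_{m_t}m_t^{-1/4}+\hat t^{-2}$. Summing over blocks shows that after every regular step
$$1/u_{m-1}-v_{m-1}\prec\mu_m^{-5/4}.$$
By induction, steps remain regular as long as $\mu_m\ge C\mathcal E^C$. For such $m\le\mu$, use $|mv_m-1|\le3m/\mu$ and $|u_m|\le2m$ to get
$$1-u_m/m\prec m^{-1/4}+m/\mu.$$
For all other $m$ this bound is trivial.

Applied to $q$, this proves the first bound in (9). Lemma 3.4 then gives (10). Applying (10) at $z$ and $w$ shows that $\sum J_m\prec1$ for the process built from $\rho$. The third bound in (9) follows.

**Growth.** Let $\psi(u)=(1+|u|^2)^{1/2}$ and $g_m=\psi(u_m+D_m)-\psi(u_m)$. Then $|g_m|\le|D_m|$, and
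$$g_m\le\frac{2\operatorname{Re}(\bar u_mD_m)+|D_m|^2}{2\psi(u_m)}.$$
Since $\operatorname{Re}u_m\ge0$, (12) gives $\tilde{\mathbb E}_mg_m\le C\psi(u_m)m^{-3/2}$. Put $U_t=\max_{m\ge m_t}\psi(u_m)$. Lemma 3.4 and the bound $\psi(u_m)\le3m$ yield
$$U_t\le\psi(u_n)+C\mathcal E^C\big(1+U_tm_t^{-1/4}\big).$$
If $C\mathcal E^Cm_t^{-1/4}\le1/2$, then $U_t\prec1+\mu$. Otherwise $|u_m|\le2m\prec1$ throughout block $t$. This proves the second bound in (9). ∎

### 3.3. Gaussian approximation

Up to errors $O\big((q_m(z)+q_m(w))^{1/2}/m\big)$,
$$\begin{gathered}\mathbb E_mf(\xi_m(z))=-\frac{\operatorname{Re}(\omega\tilde\rho_m(z,z))}{2m},\\ \mathbb E_mf(\xi_m(z))f(\xi_m(w))=\frac{\operatorname{Re}(\rho_m(z,w)+\omega^2\tilde\rho_m(z,w))}{2m}.\end{gathered}\tag{13}$$
Define the predictable quantity
$$\gamma_m=m^{-1/2}+\sum_zq_m(z)^{1/2}+\sum_{z,w}\big(|\rho_m(z,w)-1_{z=w}|+|\tilde\rho_m(z,w)|\big),$$
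where the sums run over the $d$ active points. Taylor expansion and (13) give
$$\log\Lambda_m=(d+O(\gamma_m))/m.\tag{14}$$
They also describe the vector $(f(\xi_m(z)))_{z\text{ active}}$ under the tilt. It has conditional mean $(\mathbf 1+O(\gamma_m))/m$, covariance $(I+O(\gamma_m))/(2m)$, and third absolute moment $O(\gamma_m/m)$.

**Lemma 3.6.** *Suppose that $\gamma_m\prec e^{-c\hat t}$ in all blocks with $\hat t\ge2\kappa$. Then there are $\mathcal N(0,I/2)$ vectors $G_t$, with one coordinate for each point, such that $G_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. They satisfy $G_t\prec\hat t$ and*
$$Y_t(z)-Y_{t-1}(z)-1-G_t^{(z)}\prec\hat t^{-2}$$
*whenever $z$ is active in block $t$.*

*Proof.* Condition on $\mathcal F_{t-1}$. Let $\Omega_t$ be the event that $\gamma_m\le\varepsilon_t$ throughout the block. From the first step at which this fails, replace the increments by independent Gaussian vectors with mean $\mathbf 1/m$ and covariance $I/(2m)$.

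Apply Lindeberg's replacement argument to the modified block sum, using a $1$-Lipschitz test function mollified at scale $h\le1$. The error is at most $C(\varepsilon_th^{-2}+h)$. So the modified sum is within Wasserstein distance $C\varepsilon_t^{1/3}$ of $\mathcal N(\mathbf 1,I/2)$.

Choose $G_t$ by an optimal coupling, filling inactive coordinates independently. Let $e_t$ be the size of the error in the statement. Then
$$\tilde{\mathbb E}(e_t1_{\Omega_t}\mid\mathcal F_{t-1})\le C\varepsilon_t^{1/3}.$$
Also, $e_t$ has uniform conditional exponential tails, because the increments are bounded and have mean and variance $O(1/m)$. Hence $\hat t^2e_t1_{\Omega_t}$ and $(e_t+|G_t|)/\hat t$ are admissible. If $\Omega_t$ fails, the hypothesis gives $\hat t\prec1$. Thus $e_t\prec\hat t^{-2}$ in either case. ∎

**Lemma 3.7.** *Let $\mathcal B(x)$ be the event in (4) for one coordinate of $(G_t)$ on an interval of $N$ blocks, and put $\Pi=N^{-3/2}$. Alternatively, let $\mathcal B(x)$ be the intersection of two such events for different coordinates, and let $\Pi$ be the product of the two factors. Then for every $p\ge1$,*
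$$\tilde{\mathbb E}\big[\mathcal E^p;\ \mathcal B(p\mathcal E^p)\big]\le C_p\,\kappa^{7p}\,\Pi.$$

*Proof.* By (4), $\tilde{\mathbb P}(\mathcal B(x))\le Cx^6\Pi$. This handles the event $\mathcal E=\kappa$.

Suppose that $\mathcal B(x')$ holds and $j-1\le|G_t|<j$. Then $\mathcal B(x'+j)$ holds after $G_t$ is replaced by $0$. This last event does not involve $G_t$, and its probability is at most $C\tilde{\mathbb P}(\mathcal B(x'+j+1))$. Conditioning on $\mathcal F_t$ and then on $\mathcal F_{t-1}$ gives
$$\tilde{\mathbb P}(b_t>x,\ \mathcal B(x'))\le C\sum_{j\ge1}\min\{C_a(x\hat t)^{-a},e^{-j}\}(x'+j)^6\,\Pi\le C_a(x\hat t)^{-a/2}x'^6\,\Pi.$$
Take $a$ large. Sum over $t$ and over the dyadic ranges $x<\mathcal E\le2x$ with $x\ge\kappa$, using $x'=p(2x)^p$. ∎

The products of normalizing constants are controlled by the elementary bound
$$\sum_t\min\{1,\ C\mathcal E^Ce^{-c|t-t_0|}\}\le C\log(2\mathcal E)\qquad(t_0\in\mathbb R).\tag{15}$$

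### 3.4. The upper bound

For $|z|=1$, put $k(z)=\log(2/|1-\eta z^2|)\ge0$. Let $\mathcal Z_t$ be a grid of $\lceil20\exp(t+\hat t^{\,1/10})\rceil$ equally spaced points on the circle. The integral of $e^{k/2}$ over the circle is bounded. So each grid can be rotated to make the average of $e^{k/2}$ over it bounded.

The spacing of $\mathcal Z_T$ is less than $1/n$. Therefore $L^*_\omega\le\max_{\mathcal Z_T}L+C$. For $\omega=1$ this is Bernstein's inequality for polynomials. For $\omega=\pm\mathrm i$ it follows from the sawtooth shape described in Corollary 3.2. Since $m_T\le3$, the choice of $f$ gives
$$L^*_\omega\le\max_{\mathcal Z_T}Y_T+C.$$

For $x\ge1$, define the barrier
$$h(t)=t-\frac{3t}{4T}\log T+\hat t^{\,1/10}+x,$$
so that $h(T)=\ell_n+x+O(1)$. For $z\in\mathcal Z_s$, let $z_r$ be a nearest point of $\mathcal Z_r$, and set
$$F(s,z)=\{Y_s(z)>h(s),\ \ Y_r(z_r)\le h(r)\text{ for }1\le r<s\}.$$
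If $\max_{\mathcal Z_T}Y_T>h(T)$, then some $F(s,z)$ occurs: take the first time at which any grid point crosses the barrier.

Fix $s$ and $z$. Make $z$ active in blocks $1,\dots,s$, and take $\kappa=x+\hat s+k(z)$.

**Normalizing constants.** Here $\rho_m(z,z)=1$. Writing $\tilde\rho_m=\tilde\rho_m(z,z)$, (13) gives
$$\Lambda_m=1+\frac1m\Big(1+\operatorname{Re}\big[(\omega^2-\omega)\tilde\rho_m\big]+O(q_m^{1/2})\Big).$$
Since $\operatorname{Re}(\omega^2-\omega)\le0$, the middle term is at most $C\min(|\tilde\rho_m|,|1-\tilde\rho_m|)$. By (9), this minimum is $\prec m^{-1/4}+e^{-|t-k(z)|}$. Hence (15) gives $\prod_m\Lambda_m\prec e^s$.

**Comparison with the coarser grids.** Fix $r<s$ and a step $m$ in block $t\le r$. By (9),
$$\zeta_m:=m\,\mathbb E_m|\xi_m(z)-\xi_m(z_r)|^2=2\operatorname{Re}\big(1-\rho_m(z,z_r)\big)\prec\frac1m+e^{t-r-\hat r^{1/10}}\le Ce^{-\hat t^{1/10}}.$$
Let $d_m=f(\xi_m(z))-f(\xi_m(z_r))$. Its part which is even in $\sigma$ has modulus at most
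$$C\big(|\xi_m(z)|+|\xi_m(z_r)|\big)\,|\xi_m(z)-\xi_m(z_r)|.$$
Together with (7), this gives $|\tilde{\mathbb E}_md_m|\le C\zeta_m^{1/2}/m$ and $\tilde{\mathbb E}_md_m^2\le C\zeta_m/m$. Lemma 3.4 shows that $Y_r(z)-Y_r(z_r)\prec1$ for each $r$. By (8), one admissible sequence gives
$$Y_r(z)-Y_r(z_r)\prec\hat r^{1/20}\qquad\text{for all }r<s.$$

**The ballot event.** By (9), Lemma 3.6 applies. Thus $S_r=G_1+\dots+G_r$ satisfies $Y_r(z)-r-S_r\prec1$. Put $y=-\frac{3s}{4T}\log T$, and note that $\hat r\le\min(r,s-r)+\hat s$. On $F(s,z)$ we obtain
$$S_r-yr/s\le2\varphi_s(r)+C\mathcal E^C\quad(r\le s),\qquad S_s-y\ge-C\mathcal E^C.$$
The case $r=s$ of the first inequality uses $G_s\prec\hat s\le\kappa$.

Changing measure and applying Lemma 3.7,
$$\mathbb P(F(s,z))=\tilde{\mathbb E}\Big[e^{-2Y_s(z)}\prod_m\Lambda_m;\ F(s,z)\Big]\le C\kappa^Ce^{s-2h(s)}s^{-3/2}\le C\kappa^Ce^{-s-2\hat s^{1/10}-2x}.$$
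The last step uses $T^{s/T}\le1+s$, which holds by convexity. Summing over $z\in\mathcal Z_s$ and over $s$ proves (6).

### 3.5. The lower bound

Two estimates under the original law handle the first and last steps of the elimination.

**Lemma 3.8.** *Let $z=r_0e^{\mathrm i\theta}$ with $r_0<1$.*

*(a) For $1\le K\le T$,*
$$\mathbb E\int_0^{2\pi}\Big|\sum_{m>m_K}\log(1-\xi_m(z))\Big|\,d\theta\le CK.$$

*(b) Given the past before step $m$, the probability that $|\xi_l(z)|>1/2$ for some $l\le m$ is at most $C\rho_m(z,z)(1+\log m)$.*

*Proof.* (a) The martingale $\sum_{m>m_K}\xi_m$ has second moment at most $K$. For $g=\log(1-\xi_m)$ we have $|g+\xi_m|\le|g|^2$. Since $g$ is analytic and vanishes at $0$,
$$\int|g|^2d\theta=2\int(\operatorname{Im}g)^2d\theta\le C\int|\xi_m|^2d\theta.$$
Take expectations and sum over $m$.

(b) Put $h_l=l\rho_l(z,z)$ and use (11) with $B=A^*$. If $|A_{ij}|\le1/2$, the average of $h_{l-1}$ over $\sigma$ is at most
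$$h_l-1+\alpha\beta+C(|\xi|^2+|\nu\xi|).$$
For $C\ge4$, this expression is nonnegative when $|A_{ij}|>1/2$. Now $\mathbb E_l\alpha\beta=(1-h_l/l)^2\le1-h_l/l$, while $\mathbb E_l|\xi|^2$ and $\mathbb E_l|\nu|^2$ are at most $h_l/l^2$. Hence, for $l\ge2$,
$$\mathbb E_l\big[\rho_{l-1};\ |\xi_l|\le1/2\big]\le(1+C/l^2)\rho_l.$$
A pivot of modulus above $1/2$ has conditional probability at most $4\rho_l/l$. Sum over the first step at which one occurs. ∎

Let $K$ be a large multiple of $4$, and let $n$ be large in terms of $K$. Below, $o(1)$ tends to zero as $K\to\infty$, uniformly in such $n$ and in $H$. The *window* consists of the $N=T-2K$ blocks $K<t\le T-K$. Consider the points
$$z=(1-e^{K/2}/n)\,e^{\mathrm i\theta},\qquad \theta\in\mathcal I=[\pi/4,\pi/2].$$
Any two of them satisfy $|1-\eta zw|\ge1$. With $y=-\frac34\log N$, put
$$\bar Y_j(z)=Y_{K+j}(z)-Y_K(z)-j-yj/N\qquad(0\le j\le N).$$

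For $0\le\lambda\le1$, let $\mathcal A_\lambda$ be the set of paths with $\bar Y_j\le1+\lambda-\varphi_N(j)$ for all $j$ and $\bar Y_N\ge-\lambda$. Let $p(\lambda)=\mathbb P(\bar S\in\mathcal A_\lambda)$. This is increasing in $\lambda$, and $p(\lambda)\asymp N^{-3/2}$ by (4) and (5). Put $\tau=K^{-1/2}$. By the pigeonhole principle, some $\lambda\in[\tau,1-\tau]$ satisfies
$$p(\lambda+\tau)\le(1+C\tau)\,p(\lambda-\tau).$$
Fix this $\lambda$, write $p=p(\lambda)$, and define
$$W(z)=\exp\big(2Y_{T-K}(z)-2Y_K(z)-N\big)\,1\{\bar Y(z)\in\mathcal A_\lambda\}.$$

Let $\mathcal G(z)$ be the event that all of the following hold:

- the first $K$ blocks contribute at least $-K^2$ to $L(z)$;
- every later pivot at $z$ has modulus at most $1/2$;
- the sum of $|\xi_m(z)|^3$ over the window is at most $1$.

By (3),
$$W(z)1_{\mathcal G(z)}>0\quad\Longrightarrow\quad L(z)\ge N+y-K^2-m_{T-K}-C\ge\ell_n-Ce^K.\tag{16}$$

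For a tilt supported in the window, let $\mathcal R$ be $\prod\Lambda_m$ divided by a factor $e$ for each active point in each block. By (14), $|\log\mathcal R|\le C\sum\gamma_m/m$, where the sum runs over the window.

Suppose first that one point is active throughout the window, or that two points with $|\theta-\theta'|\ge e^{-K/2}$ are. Then (9) gives $\gamma_m\prec e^{-c\hat t}$ with $\kappa=1$. So Lemma 3.6 applies, and $\mathcal R\prec1$ by (15).

Let $\Omega=\{\mathcal E\le K^{a_0}\}$ for a small constant $a_0>0$. For large $K$, the following hold on $\Omega$, by Lemma 3.6, (9) and (10):

- each path $\bar Y$ is within $\tau$ of its Gaussian path $\bar S$, and $|\log\mathcal R|\le\tau$;
- the sum of $|\xi_m(z)|^3$ over the blocks $K<t\le T-K/4$ is at most $\tau<1/8$;
- $\rho_m(z,z)\le e^{-K/20}$ at $m=m_{T-K/4}$.

**First moment.** Tilting at $z$ gives
$$\mathbb E[W(z);\mathcal G(z)]\ge e^{-\tau}\,\tilde{\mathbb P}\big(\bar S\in\mathcal A_{\lambda-\tau},\ \Omega,\ \mathcal G(z)\big).$$
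There are three losses relative to $p(\lambda-\tau)$.

First, the failure of $\Omega$ costs at most $CK^{-a_0}p$, by Lemma 3.7. Second, the condition on the first $K$ blocks is independent of $\bar S$. By Lemma 3.8(a), it fails with probability at most $C/K$ on average over $\theta$. Third, the steps after block $T-K/4$ are not tilted. By Lemma 3.8(b), a large pivot among them costs at most $CKe^{-K/20}p$. Hence
$$\mathbb E\int_{\mathcal I}W(z)1_{\mathcal G(z)}\,d\theta\ge(1-o(1))\,|\mathcal I|\,p.\tag{17}$$

**Distant pairs.** If $|\theta-\theta'|\ge e^{-K/2}$, tilt at both points. The two Gaussian paths are independent. Splitting according to $\Omega$ and using Lemma 3.7,
$$\mathbb E\,W(z)W(w)\le e^\tau p(\lambda+\tau)^2+CK^{-a_0}N^{-3}=(1+o(1))\,p^2.$$

**Close pairs.** If $|\theta-\theta'|<e^{-K/2}$, let $r$ be the least nonnegative integer with $|\theta-\theta'|\ge e^{-K-r}$, capped at $N$. The pairs with a given $r$ have measure at most $Ce^{-K/2-r}$.

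Make $z$ active throughout the window and $w$ active in its last $N-r$ blocks. By (9),
$$\gamma_m\prec e^{-c\hat t}+e^{-|t-K-r|}.$$
So $\mathcal R\prec1$, and Lemma 3.6 applies for any $\kappa\ge\kappa_r:=K+1+\min(r,N-r)$. The factor of $W(w)$ which the tilt does not absorb is
$$e^r\,N^{-3r/(2N)}\,e^{2\bar Y_r(w)}.$$

Split according to the integer $j$ with $j\le2-\bar Y_r(w)<j+1$. The barrier forces $j\ge0$ and $j\ge\varphi_N(r)-1$. Take $\kappa=\kappa_r+j$. On this event the two Gaussian paths satisfy the event in (4) with $x=C\mathcal E^C$, over $N$ and $N-r$ blocks respectively. The second path is absent if $r=N$. Lemma 3.7 gives
$$\begin{aligned}\mathbb E\,W(z)W(w)&\le C\sum_j(\kappa_r+j)^Ce^{r-2j}\,N^{-3r/(2N)}\,N^{-3/2}(N-r+1)^{-3/2}\\&\le CK^Ce^{r-\varphi_N(r)}N^{-3},\end{aligned}$$
where we used $N^{1-r/N}\le N-r+1$. Summing over $r$, the close pairs contribute at most $CK^Ce^{-K/2}p^2$.

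Combining the two kinds of pairs,
$$\mathbb E\Big(\int_{\mathcal I}W\,d\theta\Big)^2\le(1+o(1))\,|\mathcal I|^2p^2.$$
By (17) and the Cauchy–Schwarz inequality, $\int_{\mathcal I}W1_{\mathcal G}\,d\theta>0$ with probability $1-o(1)$. Thus (16) gives
$$\mathbb P(L^*_\omega\ge\ell_n-Ce^K)\ge1-o(1).$$
For the finitely many remaining $n$, use $L^*_\omega\ge L(0)=0$. Together with (6), this proves Theorem 3.1. ∎

## 4. Discussion

Theorem 3.1 shows that one shuffle gives the extremes of the characteristic polynomial their Haar size, up to a tight error. By Corollaries 3.2 and 3.3, one sweep of the Jones–Osipov–Rokhlin sampler already produces eigenvalues with the discrepancy of a Haar matrix, up to a tight number of eigenvalues. This is consistent with the experiments of Sepehri (2019), although it does not show that the two eigenvalue distributions are close.

The main open question is convergence in law of $L^*_\omega-\ell_n$. The first blocks of the elimination retain information about the entries of $H$, so a limit should depend on $H$ through a random shift. It would also be interesting to let $\delta$ tend to zero with $n$, and to locate the transition to the behavior of permutation matrices. Finally, the proof relies on the random permutation to make the row and column of each pivot independent. Whether the conclusion holds with random signs alone, under an expansion condition on $H$, is left open.
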